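# A SHORT PROOF THAT LINEAR IMAGES PRESERVE CONVERGENCE OF CONVEX SETS UNDER A RECESSION CONDITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** McLinden and Bergstrom proved that, in finite dimensions, the images of convergent convex sets under convergent linear transformations converge, provided the nullspace of the limit transformation meets the recession cone of the limit set only at the origin. They also proved that the images are then eventually closed if the sets are. We obtain both conclusions from one inequality, whose proof takes a paragraph and uses only the definitions and the Bolzano–Weierstrass theorem. Their theorems on images, compositions, infimal convolutions and sums of convex functions are also derived, under the original hypotheses and without conjugate functions.

**1. Introduction.** When a convex optimization problem is approximated, one needs to know that convergence of the data survives the operations from which the problem is built. McLinden and Bergstrom [3] based a calculus of such operations on their Theorem 3, restated below as Theorem 1. Under a recession condition on the limit data, it asserts that linear images of convergent convex sets converge, and that they are eventually closed when the sets are closed.

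The proof in [3] uses five lemmas and a theorem from Rockafellar [4]. It has three stages, each requiring its own compactness argument:

- (a) points chosen from successive sets are bounded if their images converge;
- (b) the recession condition passes from the limit to all sufficiently late terms;
- (c) a closed convex set satisfying the condition has a closed image [4, Theorem 9.1].

The shortest later route known to us is through the horizon limits of Rockafellar and Wets [5]. There convergent convex sets are shown to converge "totally," and total convergence is shown to pass to linear images under a nullspace condition [5, Theorems 4.25, 4.27]. This takes the place of (a), but eventual closedness still calls for (b) and for (c) in the form of [5, Theorem 3.10]. Dinh and Pham [2, Lemma 3.4] likewise go through (b) and (c) for a fixed set and a varying transformation.

Our purpose is to remove stages (b) and (c). We replace (a) by the inequality

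$$\|x\|\le\kappa\,(1+\|A_\alpha x\|),\qquad x\in C_\alpha,$$

with one constant for all large $\alpha$. This is no harder to prove than (a). It gives convergence when $\alpha$ varies and closedness when $\alpha$ is held fixed. No recession cone of an approximating set appears, no stronger mode of convergence is introduced, and no theorem of convex analysis is quoted.

The ingredients are classical. Producing a recession direction from normalized points and convex combinations is the device behind [4, Theorem 8.2]. For varying sets it occurs in [3, Lemma 2] and in the proof of [1, Theorem 3.5]. The inequality is a uniform relative of the linear growth of closed proper convex functions with bounded level sets [5, Chapter 3]. Our contribution is the observation that aiming the classical device at this inequality proves the whole theorem at once.

Notation is fixed in §2, and the theorem is proved in §3. The remaining sections are supplementary. In §4 we treat images and compositions of functions, and in §5 infimal convolutions and sums.

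**2. Definitions and conventions.** The index $\alpha$ takes the values $1,2,\dots,\infty$, and a condition $\alpha>\bar\alpha$, with $\bar\alpha$ an integer, includes $\alpha=\infty$. The index $\beta$ runs through a subsequence of the positive integers. For subsets of $R^n$, the notation $S_\alpha\to S_\infty$ means that both of the following hold.

(2.1) Each $x\in S_\infty$ is the limit of points $x_\alpha\in S_\alpha$, defined for all large finite $\alpha$.

(2.2) If $x_\beta\in S_\beta$ and $x_\beta\to x$, then $x\in S_\infty$.

For linear transformations, $A_\alpha\to A_\infty$ means pointwise convergence. The matrices then converge entrywise, which gives the following.

(2.3) If $x_\beta\to x$, then $A_\beta x_\beta\to A_\infty x$.

We write $N(A)$ and $R(A)$ for the nullspace and range of $A$. As in [3], the *recession cone* of a nonempty convex set $C$ is

$$0^+C=\{u\mid u+C\subset C\}.$$

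**3. Images and sums of sets.** Here is the main result, [3, Theorem 3].

**THEOREM 1.** *Let $C_\alpha\to C_\infty$ be nonempty convex subsets of $R^n$, and let $A_\alpha\to A_\infty$ be linear transformations from $R^n$ to $R^m$, with*

$$N(A_\infty)\cap 0^+C_\infty=\{0\}.\tag{3.1}$$

*Then $A_\alpha C_\alpha\to A_\infty C_\infty$. If the sets $C_\alpha$ are closed, then so is $A_\alpha C_\alpha$ for every $\alpha$ beyond some $\bar\alpha$.*

We first note the consequence for sums, [3, Corollaries 3A, 3A′].

**COROLLARY 1A.** *For $i=1,\dots,k$ let $C^i_\alpha\to C^i_\infty$ be nonempty convex subsets of $R^n$. Suppose that vectors $u_i\in0^+C^i_\infty$ can have sum zero only if they all vanish. Then $\sum_i C^i_\alpha\to\sum_i C^i_\infty$, and these sums are eventually closed if all the summands are closed.*

PROOF. Convergence and recession cones of products are determined factor by factor. Apply Theorem 1 to $C^1_\alpha\times\dots\times C^k_\alpha$ and the map $(x_1,\dots,x_k)\mapsto x_1+\dots+x_k$. $\square$

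Theorem 1 rests on the following inequality.

**LEMMA 1.** *Under the hypotheses of Theorem 1 (closedness is not needed), there exist $\kappa$ and $\bar\alpha$ such that*

$$\|x\|\le\kappa\,(1+\|A_\alpha x\|)\qquad\text{for all }\alpha>\bar\alpha\text{ and }x\in C_\alpha.\tag{3.2}$$

PROOF. It suffices to treat finite $\alpha$, since (2.1) and (2.3) carry the inequality to the limit. If no $\kappa$ and $\bar\alpha$ work, there are a subsequence $(\beta)$ and points $x_\beta\in C_\beta$ with $\|x_\beta\|>1$ and

$$\frac{1+\|A_\beta x_\beta\|}{\|x_\beta\|}\to0 .$$

With $t_\beta=1/\|x_\beta\|$, this says that $t_\beta\to0$ and $A_\beta(t_\beta x_\beta)\to0$. Along a further subsequence, $t_\beta x_\beta$ tends to a unit vector $u$, and $A_\infty u=0$ by (2.3). Given any $c\in C_\infty$, use (2.1) to choose $c_\beta\in C_\beta$ tending to $c$. By convexity,

$$C_\beta\ni(1-t_\beta)c_\beta+t_\beta x_\beta\to c+u,$$

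so $c+u\in C_\infty$ by (2.2). Thus $u\in0^+C_\infty$, contrary to (3.1). $\square$

PROOF OF THEOREM 1. The images inherit (2.1) from the sets $C_\alpha$, by (2.3). To verify (2.2), let $x_\beta\in C_\beta$ and $A_\beta x_\beta\to y$. By (3.2) the $x_\beta$ are bounded, so they have a cluster point $x$. Then $x\in C_\infty$ by (2.2), and $y=A_\infty x$ by (2.3).

For closedness, fix $\alpha>\bar\alpha$, and let $x_j\in C_\alpha$ and $A_\alpha x_j\to y$. By (3.2) the $x_j$ again have a cluster point $x$. If $C_\alpha$ is closed, then $y=A_\alpha x\in A_\alpha C_\alpha$. $\square$

Convexity was used only to obtain (3.2). The next example shows that the weaker statement (a) of §1 could not replace (3.2) in the deduction just given.

EXAMPLE 1. Let $A(s,r)=r$, and consider the closed, nonconvex sets

$$S_\alpha=\{(0,0)\}\cup\{(s,\alpha+1/s)\mid s\ge1\},\qquad\alpha<\infty,$$

which converge to $\{(0,0)\}$. If $x_\beta\in S_\beta$ and $(Ax_\beta)$ converges, then $x_\beta$ is eventually the origin, so (a) holds. Yet none of the images $AS_\alpha=\{0\}\cup(\alpha,\alpha+1]$ is closed. Statement (a) misses a defect that moves off to infinity with $\alpha$, whereas (3.2) controls each late set in its entirety.

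**4. Images and compositions of functions.** A function $f:R^n\to(-\infty,+\infty]$ is *closed proper convex* if its epigraph $\operatorname{epi}f=\{(x,\mu)\in R^{n+1}\mid f(x)\le\mu\}$ is nonempty, closed and convex. We put $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$, and we write $f_\alpha\to f_\infty$ when the epigraphs converge. For linear $A$, set

$$(Af)(y)=\inf\{f(x)\mid Ax=y\},\qquad(gA)(x)=g(Ax).$$

Throughout this section, $A_\alpha\to A_\infty$ are linear transformations from $R^n$ to $R^m$, and $B_\alpha(x,\mu)=(A_\alpha x,\mu)$. The next two theorems are [3, Theorems 7, 8].

**THEOREM 2.** *Let $f_\alpha\to f_\infty$ be closed proper convex functions on $R^n$. Suppose that no nonzero $u\in N(A_\infty)$ has $(u,0)\in0^+(\operatorname{epi}f_\infty)$. Then $A_\alpha f_\alpha$ is closed proper convex for every $\alpha$ beyond some $\bar\alpha$, and $A_\alpha f_\alpha\to A_\infty f_\infty$.*

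PROOF. Theorem 1 and Lemma 1 apply to $\operatorname{epi}f_\alpha$ and $B_\alpha$. Hence the nonempty convex sets $E_\alpha=B_\alpha(\operatorname{epi}f_\alpha)$ converge to $E_\infty$ and are closed for $\alpha>\bar\alpha$. Since

$$E_\alpha\subset\operatorname{epi}(A_\alpha f_\alpha)\subset\operatorname{cl}E_\alpha,$$

we have $E_\alpha=\operatorname{epi}(A_\alpha f_\alpha)$ for these $\alpha$.

It remains to exclude the value $-\infty$. Suppose that $\alpha>\bar\alpha$, $A_\alpha x_j=y$ and $f_\alpha(x_j)\le-j$ for $j=1,2,\dots$. Inequality (3.2), applied to $(x_j,0)\in\operatorname{epi}f_\alpha$, bounds the $x_j$. As $\operatorname{epi}f_\alpha$ is closed, $f_\alpha$ would equal $-\infty$ at a cluster point, which is impossible. $\square$

**THEOREM 3.** *Let $g_\alpha\to g_\infty$ be closed proper convex functions on $R^m$, with $0\in\operatorname{int}(R(A_\infty)-\operatorname{dom}g_\infty)$. Then $g_\alpha A_\alpha$ is closed proper convex for every $\alpha$ beyond some $\bar\alpha$, and $g_\alpha A_\alpha\to g_\infty A_\infty$.*

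In [3] this is deduced from Theorem 2 by Wijsman's theorem on the continuity of conjugation. We use instead the following special case of [5, Theorem 4.32]. The proof needs only the separation theorem [4, Theorem 11.3]: if $P$ and $Q$ are disjoint nonempty convex subsets of $R^m$, then some unit vector $v$ satisfies $v\cdot p\le v\cdot q$ for all $p\in P$ and $q\in Q$.

**LEMMA 2.** *Let $D_\alpha\to D_\infty$ be nonempty convex subsets of $R^m$, with $0\in\operatorname{int}(R(A_\infty)-D_\infty)$. Then $A_\alpha^{-1}D_\alpha\to A_\infty^{-1}D_\infty$.*

PROOF. The inverse images inherit (2.2), by (2.3). If (2.1) fails at $x\in A_\infty^{-1}D_\infty$, there is an open ball $U$ centered at $x$ such that $A_\beta U\cap D_\beta=\emptyset$ along a subsequence. Separate these sets by unit vectors $v_\beta$, which we may take to converge to a unit vector $v$. Passing to the limit with (2.1) for the sets $D_\alpha$ gives

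$$v\cdot A_\infty z\le v\cdot d\qquad\text{for all }z\in U,\ d\in D_\infty.$$

The choice $d=A_\infty x$ shows that the linear function $z\mapsto v\cdot A_\infty z$ has a local maximum at $x$, so it vanishes identically. Hence $v\cdot w\le0$ for every $w\in R(A_\infty)-D_\infty$. This is impossible in a neighborhood of the origin. $\square$

PROOF OF THEOREM 3. We have $\operatorname{epi}(g_\alpha A_\alpha)=B_\alpha^{-1}(\operatorname{epi}g_\alpha)$ and

$$R(B_\infty)-\operatorname{epi}g_\infty=(R(A_\infty)-\operatorname{dom}g_\infty)\times R,$$

so Lemma 2 gives the convergence. Each $g_\alpha A_\alpha$ has a closed convex epigraph and omits the value $-\infty$. The epigraph is nonempty for $\alpha=\infty$ by hypothesis, and hence for all large $\alpha$ by (2.1). $\square$

**5. Inf-convolution and addition of several functions.** The *infimal convolution* of $f^1,\dots,f^k$ is

$$(f^1\square\cdots\square f^k)(x)=\inf\Big\{\sum_i f^i(x_i)\ \Big|\ \sum_i x_i=x\Big\}.$$

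Our last result combines [3, Theorems 4, 4′, 5, 5′].

**THEOREM 4.** *For $i=1,\dots,k$ let $f^i_\alpha\to f^i_\infty$ be closed proper convex functions on $R^n$.*

(i) *If vectors $(u_i,\eta_i)\in0^+(\operatorname{epi}f^i_\infty)$ can have sum zero only when they all vanish, then $f^1_\alpha\square\cdots\square f^k_\alpha\to f^1_\infty\square\cdots\square f^k_\infty$.*

(ii) *If the origin is interior to*

$$Z=\Big\{(z_1,\dots,z_k)\ \Big|\ \bigcap_i(z_i+\operatorname{dom}f^i_\infty)\ne\emptyset\Big\},$$

*then $\sum_i f^i_\alpha\to\sum_i f^i_\infty$.*

*In either case the functions so formed are closed proper convex for every $\alpha$ beyond some $\bar\alpha$.*

PROOF. The function $F_\alpha(x_1,\dots,x_k)=\sum_i f^i_\alpha(x_i)$ is closed proper convex. Its epigraph is the image of $\prod_i\operatorname{epi}f^i_\alpha$ under the map

$$\big((x_1,\mu_1),\dots,(x_k,\mu_k)\big)\mapsto\Big(x_1,\dots,x_k,\sum_i\mu_i\Big).$$

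A vector in the nullspace has components $(0,\mu_i)$ with $\sum_i\mu_i=0$. If it is also in the recession cone of the limit product, properness forces every $\mu_i\ge0$, so the vector is zero. Thus $F_\alpha\to F_\infty$ by Theorem 1.

For (i), apply Theorem 2 to $F_\alpha$ and the map $(x_1,\dots,x_k)\mapsto\sum_i x_i$. To check its hypothesis, suppose that $\sum_i u_i=0$ and $(u_1,\dots,u_k,0)\in0^+(\operatorname{epi}F_\infty)$. The quantities

$$\eta_i=\sup\{f^i_\infty(x+u_i)-f^i_\infty(x)\mid x\in\operatorname{dom}f^i_\infty\}>-\infty$$

then have sum at most zero, so they are finite. Increase $\eta_1$, if necessary, to make the sum zero. Since $(u_i,\eta_i)\in0^+(\operatorname{epi}f^i_\infty)$ for each $i$, all the $u_i$ vanish.

For (ii), apply Theorem 3 to $F_\alpha$ and the map $Ax=(x,\dots,x)$, noting that $R(A)-\operatorname{dom}F_\infty=Z$. $\square$

When $k=2$, a pair $(z_1,z_2)$ lies in $Z$ exactly when $z_2-z_1\in\operatorname{dom}f^1_\infty-\operatorname{dom}f^2_\infty$. The hypothesis of (ii) is then $0\in\operatorname{int}(\operatorname{dom}f^1_\infty-\operatorname{dom}f^2_\infty)$, as in [3, Theorem 5].
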